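\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Short Proof of the Minimax Rate\\ for Experts with Heavy-Tailed Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $T$ rounds of prediction with $K$ experts whose losses have conditional $(1+\epsilon)$-moment at most $\theta$, where $\epsilon\in(0,1]$.
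Shibukawa and Ito recently proved that the minimax pseudo-regret is of order $(\theta T)^{\frac1{1+\epsilon}}(\log K)^{\frac{\epsilon}{1+\epsilon}}$, and that this rate can be attained without knowing $\epsilon$, $\theta$, or $T$.
We give a short, elementary proof of this theorem.
For the upper bound, we hold back the $\lceil\log K\rceil$ most negative losses of each expert and run ordinary AdaHedge on what remains.
One learning rate then suffices, and no multi-scale regularizer is needed.
For the lower bound, a single conditioning step replaces Fano's inequality.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the experts problem with unbounded losses.
In round $t$, a learner picks a probability vector $p_t$ over $K$ experts, sees a loss vector $\ell_t\in\R^K$, and pays $\ip{p_t,\ell_t}$.
Its pseudo-regret, which we simply call regret, is
\[
    \Reg_T=\max_{i\in[K]}\E\Bigl[\sum_{t=1}^T\bigl(\ip{p_t,\ell_t}-\ell_t(i)\bigr)\Bigr].
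\]
The only restriction on the losses is that each has conditional $(1+\epsilon)$-moment at most $\theta$.

The closest result, and the one we reprove, is due to \citet{SI26}.
Extending work of \citet{MEH25} on the case $\epsilon=1$, they showed that the minimax regret is of order
\begin{equation}
    \label{eq:rate}
    \rho=(\theta T)^{\frac1{1+\epsilon}}(\log K)^{\frac{\epsilon}{1+\epsilon}},
\end{equation}
and that one algorithm attains this order for all $\epsilon$, $\theta$, and $T$.

The difficulty is that the largest of the $KT$ losses can be of order $(\theta KT)^{\frac1{1+\epsilon}}$, and this quantity enters the usual bounds for range-adaptive algorithms.
Both papers avoid it by giving every expert its own learning rate, inside follow-the-regularized-leader (FTRL) with a multi-scale entropy.
The proof of \citet{SI26} then has to control $K+1$ coupled scale recursions, the errors from truncating and rescaling the instantaneous regrets, and the stability of multi-scale FTRL, for which it invokes an argument of \citet{MEH25}.
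Their lower bound rests on Fano's inequality.
We ask two questions.
\begin{enumerate}[label=(Q\arabic*),itemsep=0pt]
    \item Is exponential weights with a single learning rate enough to attain \eqref{eq:rate} adaptively?
    \item Can the matching lower bound be proved directly?
\end{enumerate}

\subsection{Contributions}

We answer both questions positively, and obtain the following theorem with explicit constants.

\begin{theorem}[Main theorem of \citealp{SI26}]
    \label{thm:main}
    Let $K\geq2$.
    \begin{enumerate}[label=(\alph*),itemsep=0pt]
        \item There is a deterministic algorithm, whose only input is $K$, such that $\Reg_T\leq66\rho$ for all $T\geq1$, $\epsilon\in(0,1]$, $\theta>0$, and all losses satisfying Assumption~\ref{asp:moment}.
        \item For all $\epsilon\in(0,1]$, $\theta>0$, $T\geq\log K$, and every algorithm, there are i.i.d.\ loss vectors satisfying Assumption~\ref{asp:moment} for which $\Reg_T\geq\rho/8$.
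    \end{enumerate}
\end{theorem}

Part (a) is Theorem~\ref{thm:upper} and part (b) is Corollary~\ref{cor:lower}.
The upper bound comes from three observations.
First, exponential weights tolerates large positive losses, so only large negative losses need treatment.
Second, holding back an expert's $m-1$ most negative losses costs only their total size, which is $O(\rho)$ in expectation when $m\approx\log K$.
Third, an expert's $m$th most negative loss has a moment of order $(1+\epsilon)m$, although a single loss need only have one of order $1+\epsilon$.
At this order, taking a maximum over $K$ experts costs a constant factor, so all experts can share one learning rate.

\begin{table}[t]
    \centering
    \small
    \caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
    \label{tab:comparison}
    \smallskip
    \begin{tabular}{@{}lll@{}}
        \toprule
        & \citet{SI26} & This paper\\
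        \midrule
        Base algorithm & multi-scale entropic FTRL & unmodified AdaHedge\\
        Learning rates & one per expert, coupled & one\\
        Input to the update & truncated, rescaled regrets & losses clipped from below\\
        Clipping level & depends on the learner's weights & an order statistic of the losses\\
        Clipping cost & truncation and rescaling errors & the final buffer contents\\
        Weights & found by line search & closed form\\
        Imported arguments & multi-scale FTRL bound; Fano & none\\
        \bottomrule
    \end{tabular}
\end{table}

Table~\ref{tab:comparison} compares the two proofs.
Ours is complete as written, including the standard AdaHedge inequality.
We prove part (a) with a new algorithm, under the same assumption and with the same adaptivity as theirs.
We also recover their gap-dependent lower bound (Theorem~\ref{thm:lower}).
Their further results on self-bounded environments are separate theorems, which we do not treat.

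\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, $\Delta_K$ for the probability simplex in $\R^K$, $e_i$ for its $i$th vertex, and $\pi$ for the uniform distribution on $[K]$.
Logarithms are natural.
The relative entropy $\KL(p;\pi)=\sum_ip(i)\log(Kp(i))$ is nonnegative, and $\KL(e_i;\pi)=\log K$.

\subsection{Setting}

Let $(\F_t)_{t\geq0}$ be a filtration such that $p_t$ is $\F_{t-1}$-measurable and $\ell_t$ is $\F_t$-measurable.
The losses may have either sign, may depend on the past, and may be dependent across experts.

\begin{assumption}
    \label{asp:moment}
    The bound $\E\bigl[|\ell_t(i)|^{1+\epsilon}\mid\F_{t-1}\bigr]\leq\theta$ holds for every $t\in[T]$ and $i\in[K]$, where $\epsilon\in(0,1]$ and $\theta>0$.
\end{assumption}

The exponent $\epsilon$ enters the analysis of the algorithm through two scalar inequalities:
\begin{align}
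    |x|&\leq a+a^{-\epsilon}|x|^{1+\epsilon} &&(x\in\R,\ a>0),\label{eq:split}\\
    e^{-x}-1+x&\leq|x|^{1+\epsilon} &&(x\geq-1).\label{eq:exp}
\end{align}
For \eqref{eq:split}, separate the cases $|x|\leq a$ and $|x|>a$.
For \eqref{eq:exp}, the left side is at most $x^2$ when $|x|\leq1$ and at most $x$ when $x\geq1$.

\section{Related Work}
\label{sec:related}

Our base algorithm is AdaHedge \citep{REGK14}, written in the FTRL form of \citet{OP18}.
Inequality \eqref{eq:adahedge} below is the basic AdaHedge bound.
Bounding a self-tuned learning rate by comparing it with a fixed threshold is also a known device; see the isotuning theorem of \citet{OH21}.
That exponential weights needs its losses bounded only from below is standard.
In convex optimization, \citet{Liu26} showed that classical algorithms can be optimal under heavy tails, and \citet{Agg26} uses AdaHedge to aggregate learners in that setting.
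These two works assume a moment bound on the norm of the noise vector, whereas Assumption~\ref{asp:moment} is coordinatewise.

\paragraph{Clipping at order statistics}
\citet{Cut19} clips gradients at the largest earlier norm, so that the clipping errors telescope.
The closest precursor of our buffer is the top-$k$ filter of \citet{ESKK21}, which stores the largest gradient norms seen so far and skips rounds whose gradient is large relative to them.
Our buffer is one-sided, is kept separately for each expert, and skips no rounds.
Clipping at an order statistic of logarithmic rank is the idea behind the trimmed mean of \citet{LM21}, and it is classical that non-extreme order statistics have higher moments than the sample itself \citep{Sen59}.
Our contribution is to combine these ideas so as to dispense with expert-specific learning rates.

\paragraph{Lower bounds}
The hard instance in Section~\ref{sec:lower} is that of \citet{SI26}.
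The comparison with a symmetric reference distribution is also theirs, and follows \citet{MG19}.
We change only how the comparison is carried out.

\section{Lower Bounds}
\label{sec:lower}

In the hard instance, the best expert never suffers a loss and the others suffer rare large losses.
Its law is therefore a symmetric law conditioned on one event, and the probability of that event is all we need to compute.

\begin{theorem}
    \label{thm:lower}
    Let $K\geq2$, $\epsilon\in(0,1]$, and $\theta,\Delta>0$, and put $q=\theta^{-\frac1\epsilon}\Delta^{\frac{1+\epsilon}{\epsilon}}$.
    Suppose that $q\leq1/8$ and $T\geq(\log K)/(8q)$.
    For every algorithm, there are nonnegative i.i.d.\ loss vectors satisfying Assumption~\ref{asp:moment}, with one expert of mean loss $0$ and all others of mean loss $\Delta$, such that
    \[
        \Reg_T\geq\frac1{20}\Bigl(\frac\theta\Delta\Bigr)^{\frac1\epsilon}\log K.
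    \]
\end{theorem}

\begin{proof}
    Put $B=(\theta/\Delta)^{1/\epsilon}$, so that $qB=\Delta$ and $qB^{1+\epsilon}=\theta$.
    Under $Q$, let all the $\ell_t(j)$ be independent, equal to $B$ with probability $q$ and to $0$ otherwise.
    Let $P_i$ be the same law, except that expert $i$ always has loss $0$.
    Any random seed of the learner is independent of the losses.
    Each $P_i$ satisfies Assumption~\ref{asp:moment} and has the stated means, and its regret is
    \begin{equation}
        \label{eq:lower-regret}
        \Reg_T=\Delta\sum_{t=1}^T\bigl(1-\E_{P_i}[p_t(i)]\bigr).
    \end{equation}

    Let $n=\lceil(\log K)/(8q)\rceil\leq T$ and fix $t\leq n$.
    The law of the seed and $\ell_1,\dots,\ell_{t-1}$ under $P_i$ is their law under $Q$ conditioned on $\ell_1(i)=\dots=\ell_{t-1}(i)=0$.
    This event has $Q$-probability $(1-q)^{t-1}\geq e^{-2q(t-1)}\geq K^{-1/4}$.
    Hence $\E_{P_i}[p_t(i)]\leq K^{1/4}\,\E_Q[p_t(i)]$, and since $\sum_ip_t(i)=1$,
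    \[
        \frac1K\sum_{i=1}^K\E_{P_i}[p_t(i)]\leq K^{-3/4}\leq\frac35.
    \]
    The terms of \eqref{eq:lower-regret} are nonnegative, so its average over $i$ is at least $\frac25\Delta n\geq\frac1{20}B\log K$.
    Some $P_i$ attains at least this average.
\end{proof}

\begin{corollary}
    \label{cor:lower}
    If $K\geq2$ and $T\geq\log K$, then every algorithm has $\Reg_T\geq\rho/8$ on some i.i.d.\ instance satisfying Assumption~\ref{asp:moment}.
\end{corollary}

\begin{proof}
    Choose $\Delta$ so that $q=(\log K)/(8T)\leq1/8$.
    Then $(\theta/\Delta)^{1/\epsilon}=(8\theta T/\log K)^{\frac1{1+\epsilon}}$, and Theorem~\ref{thm:lower} gives $\Reg_T\geq\sqrt8\,\rho/20\geq\rho/8$.
\end{proof}

\section{Algorithm}
\label{sec:algorithm}

We first describe how the losses are clipped, and then the algorithm that receives them.

\subsection{Clipping with a Buffer}

Set $m=1+\lceil\log K\rceil\geq2$.
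Each expert $i$ has a \emph{buffer}, a multiset of $m-1$ real numbers that are initially zero.
In round $t$, we insert $\ell_t(i)$ and then remove one largest element, which we call $z_t(i)$.
The buffer thus retains the expert's most negative losses, padded with zeros.

\begin{lemma}
    \label{lem:buffer}
    For every loss sequence and all $t\in[T]$ and $i\in[K]$, the following hold.
    \begin{enumerate}[label=\textup{(P\arabic*)},itemsep=0pt]
        \item $\ell_t(i)\leq z_t(i)$ and $|z_t(i)|\leq|\ell_t(i)|$.
        \item $\sum_{u=1}^T\bigl(z_u(i)-\ell_u(i)\bigr)\leq(m-1)a+a^{-\epsilon}\sum_{u=1}^T|\ell_u(i)|^{1+\epsilon}$ for every $a>0$.
        \item If $z_t(i)<0$, then $\ell_u(i)\leq z_t(i)$ for at least $m$ distinct rounds $u\leq t$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    A positive number is removed as soon as it is inserted, so the stored entries are nonpositive.
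    Hence $z_t(i)=\max\{\ell_t(i),b\}$ for some $b\leq0$, which gives (P1).

    The left side of (P2) is the total removed minus the total inserted.
    It therefore equals the sum of the absolute values of the $m-1$ final entries.
    The nonzero entries are losses from distinct rounds, so applying \eqref{eq:split} to each entry gives (P2).

    Finally, $z_t(i)$ is the largest of $m$ numbers.
    If it is negative, none of them is an initial zero, so all are losses from distinct rounds.
    This is (P3).
\end{proof}

Define the size of the most negative number that ever leaves a buffer, and the scale with which we compare it:
\begin{equation}
    \label{eq:cs}
    c=\max_{t\in[T],\,i\in[K]}\max\{0,-z_t(i)\},
    \qquad
    s=\Bigl(\frac{\theta T}{m}\Bigr)^{\frac1{1+\epsilon}}.
\end{equation}
The algorithm uses neither quantity.
The next lemma is what allows a common learning rate.

\begin{lemma}
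    \label{lem:order}
    Under Assumption~\ref{asp:moment}, $\E[c]\leq e^2s$.
\end{lemma}

\begin{proof}
    If $c>0$, then by (P3) some expert has $m$ losses of absolute value at least $c$.
    Thus, in every case,
    \[
        c^{(1+\epsilon)m}\leq\sum_{i=1}^K\ \sum_{I\subseteq[T],\,|I|=m}\ \prod_{u\in I}|\ell_u(i)|^{1+\epsilon}.
    \]
    Each product has expectation at most $\theta^m$, as we see by applying Assumption~\ref{asp:moment} to its factors from the latest round to the earliest.
    Using Jensen's inequality, $K\leq e^m$, and $\binom Tm\leq(eT/m)^m$, we get
    \[
        \E[c]^{(1+\epsilon)m}\leq K\binom Tm\theta^m\leq\Bigl(\frac{e^2\theta T}{m}\Bigr)^m\leq(e^2s)^{(1+\epsilon)m}.\qedhere
    \]
\end{proof}

\subsection{Buffered AdaHedge}

For $\lambda\geq0$ and $x\in\R^K$, let
\begin{equation}
    \label{eq:Phi}
    \Phi_\lambda(x)=\min_{p\in\Delta_K}\bigl\{\ip{p,x}+\lambda\KL(p;\pi)\bigr\}.
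\end{equation}
For $\lambda>0$, the minimizer is $p(i)\propto e^{-x(i)/\lambda}$ and the minimum is $-\lambda\log\sum_i\pi(i)e^{-x(i)/\lambda}$.
For $\lambda=0$, we take as minimizer the uniform distribution on the smallest coordinates of $x$.
Algorithm~\ref{alg:main} is AdaHedge run on the vectors $z_t$, with learning rate $1/\lambda_t$.

\begin{algorithm}[ht]
    \caption{Buffered AdaHedge}
    \label{alg:main}
    \begin{algorithmic}[1]
        \Require $K\geq2$.
        \State Set $Z_0=0\in\R^K$ and $G_0=0$, and fill each expert's buffer with $\lceil\log K\rceil$ zeros.
        \For{$t=1,2,\dots$}
            \State Set $\lambda_t=G_{t-1}/\log K$ and play the minimizer $p_t$ in $\Phi_{\lambda_t}(Z_{t-1})$.
            \State For each $i$, insert $\ell_t(i)$ into buffer $i$ and remove a largest element $z_t(i)$.
            \State Set $Z_t=Z_{t-1}+z_t$ and $\delta_t=\ip{p_t,z_t}-\Phi_{\lambda_t}(Z_t)+\Phi_{\lambda_t}(Z_{t-1})$.
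            \State Set $G_t=G_{t-1}+\delta_t$.
        \EndFor
    \end{algorithmic}
\end{algorithm}

Substituting $p=p_t$ in the definition of $\Phi_{\lambda_t}(Z_t)$ shows that $\delta_t\geq0$.
Hence $\lambda_t$ is nonnegative and nondecreasing.

\paragraph{Regret bound}
The following theorem is part (a) of Theorem~\ref{thm:main}.

\begin{theorem}
    \label{thm:upper}
    Under Assumption~\ref{asp:moment}, Algorithm~\ref{alg:main} satisfies
    \[
        \Reg_T\leq66\,(\theta T)^{\frac1{1+\epsilon}}(\log K)^{\frac{\epsilon}{1+\epsilon}}\qquad\text{for every }T\geq1.
    \]
\end{theorem}

We need one deterministic fact about AdaHedge.
Write $w_t=\sum_jp_t(j)|z_t(j)|^{1+\epsilon}$.

\begin{lemma}
    \label{lem:adahedge}
    If $a>0$ and $z_t(j)\geq-a$ for all $t\in[T]$ and $j\in[K]$, then for every $i\in[K]$,
    \[
        \sum_{t=1}^T\ip{p_t-e_i,z_t}\leq2(\log K+2)a+2a^{-\epsilon}\sum_{t=1}^Tw_t.
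    \]
\end{lemma}

\begin{proof}
    By \eqref{eq:Phi}, $\Phi_\lambda(x)$ is nondecreasing in $\lambda$.
    Hence $\ip{p_t,z_t}\leq\delta_t+\Phi_{\lambda_{t+1}}(Z_t)-\Phi_{\lambda_t}(Z_{t-1})$.
    We sum over $t$, use $\Phi_0(0)=0$, and substitute $p=e_i$ in \eqref{eq:Phi}:
    \begin{equation}
        \label{eq:adahedge}
        \sum_{t=1}^T\ip{p_t,z_t}\leq G_T+\Phi_{\lambda_{T+1}}(Z_T)\leq G_T+Z_T(i)+\lambda_{T+1}\log K=Z_T(i)+2G_T.
    \end{equation}
    It now suffices to prove, by induction on $t$, that
    \begin{equation}
        \label{eq:induction}
        G_t\leq(\log K+2)a+a^{-\epsilon}\sum_{u=1}^tw_u.
    \end{equation}
    This holds for $t=0$.
    For $t\geq1$ there are two cases.

    If $\lambda_t\geq a$, then $x_j=z_t(j)/\lambda_t\geq-1$ for all $j$.
    The closed forms of $\Phi_{\lambda_t}$ and $p_t$, the bound $\log y\leq y-1$, and \eqref{eq:exp} give
    \[
        \delta_t=\ip{p_t,z_t}+\lambda_t\log\sum_jp_t(j)e^{-x_j}
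        \leq\lambda_t\sum_jp_t(j)\bigl(e^{-x_j}-1+x_j\bigr)
        \leq\lambda_t^{-\epsilon}w_t\leq a^{-\epsilon}w_t.
    \]
    So \eqref{eq:induction} passes from $t-1$ to $t$.

    If $\lambda_t<a$, then $G_{t-1}<a\log K$.
    Since $\ip{p,z_t}\geq-a$ for every $p\in\Delta_K$, we have $\Phi_{\lambda_t}(Z_t)\geq\Phi_{\lambda_t}(Z_{t-1})-a$.
    By \eqref{eq:split}, $\delta_t\leq\ip{p_t,z_t}+a\leq2a+a^{-\epsilon}w_t$.
    Adding the bounds on $G_{t-1}$ and $\delta_t$ gives \eqref{eq:induction}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
    Fix $i\in[K]$.
    Lemmas~\ref{lem:buffer} and~\ref{lem:adahedge} hold on every sample path, so we may apply them with the random value $a=s+c$ from \eqref{eq:cs}.
    By (P1), Lemma~\ref{lem:adahedge}, and (P2),
    \begin{align*}
        \sum_{t=1}^T\ip{p_t-e_i,\ell_t}
        &\leq\sum_{t=1}^T\ip{p_t-e_i,z_t}+\sum_{t=1}^T\bigl(z_t(i)-\ell_t(i)\bigr)\\
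        &\leq(3m+1)(s+c)+s^{-\epsilon}\sum_{t=1}^T\bigl(2w_t+|\ell_t(i)|^{1+\epsilon}\bigr),
    \end{align*}
    where we used $\log K\leq m-1$ and $a\geq s$.
    Since $|z_t(j)|\leq|\ell_t(j)|$ and $p_t$ is $\F_{t-1}$-measurable, $\E[w_t]\leq\theta$.
    Take expectations and use Lemma~\ref{lem:order}, $\theta Ts^{-\epsilon}=ms$, and $3m+1\leq\frac72m$:
    \[
        \Reg_T\leq\tfrac72(1+e^2)ms+3ms\leq33\,ms=33\,(\theta T)^{\frac1{1+\epsilon}}m^{\frac{\epsilon}{1+\epsilon}}.
    \]
    Finally, $m\leq2+\log K\leq4\log K$ and $4^{\frac\epsilon{1+\epsilon}}\leq2$.
\end{proof}

\begin{remark}[Nonnegative losses]
    If all losses are nonnegative, then $z_t=\ell_t$ and Algorithm~\ref{alg:main} is plain AdaHedge.
    Lemma~\ref{lem:adahedge} with $a=s$ has a right side that does not depend on $i$, so
    \[
        \E\Bigl[\max_{i\in[K]}\sum_{t=1}^T\ip{p_t-e_i,\ell_t}\Bigr]\leq(4m+2)s\leq10\rho.
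    \]
    The instance in Theorem~\ref{thm:lower} is nonnegative.
    Thus AdaHedge itself is minimax optimal up to a constant for nonnegative heavy-tailed losses, even against the best expert in hindsight.
\end{remark}

\paragraph{Computational aspects}
With each buffer stored as a heap, a round takes $O(K\log m)$ operations and needs no line search.
The buffers use $O(K\log K)$ memory, compared with $O(K)$ for the algorithm of \citet{SI26}.

\section{Conclusion}

For (Q1), AdaHedge attains the minimax rate without knowing $\epsilon$, $\theta$, or $T$ once the $\lceil\log K\rceil$ most negative losses of each expert are held back.
For (Q2), the lower bound follows from the probability that one expert has suffered no loss so far.
We have not established a gap-dependent guarantee for Buffered AdaHedge.
It would be interesting to know whether buffers also help with the question left open by \citet{SI26}, of attaining the optimal worst-case and gap-dependent rates together when $\epsilon$ and $\theta$ are unknown.

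\end{document}
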